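\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz-cd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\US}{\underline{\mathcal{U}}}
\newcommand{\XS}{\underline{\mathcal{X}}}
\newcommand{\uu}{\underline{u}}
\newcommand{\vv}{\underline{v}}
\newcommand{\xx}{\underline{x}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\artanh}{artanh}

\title{Ways of Forgetting: \\ The Complete Hierarchy of Echo States and Fading Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

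\begin{document}
\maketitle

\begin{abstract}
Echo states, fading memory, state forgetting, and input forgetting all express that a recurrent network loses track of its remote past.
Ortega and Rossmannek related these notions by a diagram of implications for compact state spaces.
We strengthen their theorem in three ways.
First, we remove compactness of the state space: when all input sequences are admitted and solutions are precompact, the echo state property implies fading memory on every metric space.
Second, we add new implications: for compact input spaces, even the weakest forward and pullback forgetting properties force uniform forgetting in time average.
Third, we show that the resulting diagram is complete, by realizing each of the 29 combinations of properties that it allows on the unit square.
We also exhibit a $\tanh$ network with five neurons that forgets its initial state under every input but does not have the echo state property.
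\end{abstract}

\section{Introduction}

A recurrent neural network reads an input sequence $(u_t)_t$ and updates a state by a rule $x_t=f(x_{t-1},u_t)$.
In reservoir computing, the map $f$ is fixed and only a readout of the state is trained \cite{Jaeger}.
This is meaningful only if the state reflects the input and not the way the network was started.
The requirement has several mathematical forms.
One can ask that each input history determine a unique state history (echo states), that this dependence be continuous (fading memory \cite{BoydChua}), or that two copies of the network under a common input approach each other (state and input forgetting \cite{Jaeger,GO}).
In the last case, the limit can be taken forward in time or in the pullback sense, and with different degrees of uniformity.

Building on work of Jaeger \cite{Jaeger} and Manjunath \cite{Man20,Man22}, Ortega and Rossmannek \cite{OR} arranged fourteen such properties in one diagram.
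Their main theorem shows that eight of them are equivalent if the state and input spaces are compact, and that four of these remain equivalent if only the state space is compact.
It also refutes four other implications by an example on the circle.
Related results rely on similar a priori bounds.
Fading memory is deduced from echo states under compactness in \cite{OR2}.
The recent continuous-time theory in \cite{AOR} assumes a common bound on all solutions to obtain fading memory, and dissipativity to obtain attraction.

Three questions remain.
Is a bound on the states needed at all?
What can be concluded from the six weaker properties, from which no arrow in \cite{OR} leads back to a uniform statement?
And are there further relations, for instance between the forward and the pullback notions, or among several properties taken together?
The last question is not settled by the familiar examples that separate forward from pullback attraction \cite{KR}.
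Those prescribe the driving signal, whereas here a property has to hold for all input sequences, including those obtained by splicing others together.

In this work, we answer the three questions.
Splicing turns out to produce the missing bounds, so that they need not be assumed.
A recurrence argument shows that each of the weaker properties implies uniform forgetting outside a vanishing fraction of times.
Finally, systems built from labelled graphs show that no other relation exists.
Section~\ref{sec_main} states and proves the main theorem, and Section~\ref{sec_notions} applies it to notions from the literature.

\section{Ways of forgetting}
\label{sec_main}

\subsection{Mathematical framework}

We largely follow the notation of \cite{OR}.
Write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, and $\Z_-=\Z\setminus\N$.
Let $\Uc$ be a Hausdorff space and $(\Xc,d)$ a metric space, both non-empty, and let $f\colon\Xc\times\Uc\to\Xc$ be continuous.
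We call a sequence in $\Xc$ \textbf{precompact} if its entries lie in a compact set, which may depend on the sequence.
In $\R^k$, this just means bounded.
Except in Section~\ref{sec_restricted}, we take
\[
\US=\Uc^{\Z},\qquad \US^-=\Uc^{\Z_-},\qquad \XS^-=\{\xx\in\Xc^{\Z_-}\colon \xx\text{ is precompact}\},
\]
with the product topologies.
The truncation $\US\to\US^-$ is denoted by $\tau$, the shift $(u_t)_t\mapsto(u_{t+1})_t$ on $\US$ by $\sigma$, and its inverse by $T$.

The sequence spaces admitted in \cite{OR} are closed under appending arbitrary entries and are therefore dense in the full products.
Thus, the hypothesis in \cite{OR} that $\XS^-$ and $\US$ be compact is precisely the case of our framework in which $\Xc$ and $\Uc$ are compact.

\subsection{Echo states and fading memory}

A \textbf{solution} for $\uu\in\US^-$ is a sequence $\xx\in\XS^-$ with $x_t=f(x_{t-1},u_t)$ for all $t\in\Z_-$.
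The \textbf{echo state property (ESP)} holds if each input has exactly one solution.
The \textbf{fading memory property (FMP)} holds if, in addition, the solution is a continuous function of the input.
The entries of solutions are called \textbf{reachable} states, and they form the set $\Rc$.
A set $L\subseteq\Xc$ is \textbf{invariant} if $f(L\times\Uc)\subseteq L$.
The set $\Rc$ is invariant, and so is the closure of any invariant set.
If a closed invariant set contains $\Rc$, then restricting $f$ to it does not change the solutions.

\subsection{State and input forgetting}

For $\uu\in\US$, set $\psi_0(x,\uu)=x$ and $\psi_n(x,\uu)=f(\psi_{n-1}(x,\uu),u_n)$.
We call $(\psi_n(x,\uu))_{n\in\N_0}$ a \textbf{trajectory} of $x$.
Note that $\psi_n(x,T^n\uu)$ is the result of feeding $u_{-n+1},\dots,u_0$ to the state $x$.

\begin{definition}[\cite{OR}]
\label{def_FP}
The \textbf{state forgetting property (SFP)} and the \textbf{shifted state forgetting property (s-SFP)} require, respectively, that
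\[
d(\psi_n(x,\uu),\psi_n(x',\uu))\to0
\qquad\text{and}\qquad
d(\psi_n(x,T^n\uu),\psi_n(x',T^n\uu))\to0
\]
for all $\uu\in\US$ and $x,x'\in\Xc$.
The \textbf{input forgetting property (IFP)} and its shifted version \textbf{(s-IFP)} require the same for $x,x'\in\Rc$ only.
A property is \textbf{state-uniform} if the convergence is uniform in $x,x'$, and \textbf{uniform} if it is uniform in $\uu,x,x'$.
\end{definition}

Here, uniformity in $x,x'$ refers to all of $\Rc$ for the IFP and s-IFP, and to each compact subset of $\Xc$ for the SFP and s-SFP.
The latter convention is our adaptation to unbounded state spaces and agrees with \cite{OR} when $\Xc$ is compact.
Since $T$ is a bijection, each uniform property coincides with its shifted version.
We add two averaged notions.

\begin{definition}
The system has the \textbf{mean SFP} if, for every non-empty compact $C\subseteq\Xc$,
\[
\lim_{N\to\infty}\ \sup_{\uu\in\US}\ \sup_{x,x'\in C}\ \frac1N\sum_{n=1}^N d(\psi_n(x,\uu),\psi_n(x',\uu))=0.
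\]
It has the \textbf{strong mean SFP} if, for every such $C$,
\[
\lim_{N\to\infty}\ \sup_{\uu\in\US}\ \frac1N\sum_{n=1}^N\diam\psi_n(C,\uu)=0.
\]
\end{definition}

\subsection{Attraction}
\label{sec_attr}

We recall some standard facts; compare \cite{MJ,OR}.
Suppose $\Xc$ is compact.
The compact sets $\psi_n(\Xc,T^n\uu)$ decrease to a non-empty set $A(\uu)$, the fiber of the pullback attractor.
By compactness of $\Xc^{\Z_-}$, it consists of the time zero entries of the solutions for $\tau(\uu)$.
The continuous functions
\[
\Delta_n(\uu)=\diam\psi_n(\Xc,T^n\uu)
\qquad\text{decrease to}\qquad
\Delta(\uu)=\diam A(\uu).
\]
Hence, the ESP is equivalent to $\Delta\equiv0$, that is, to the state-uniform s-SFP.
If $\Uc$ is compact as well, then Dini's theorem upgrades this to the uniform s-SFP.

\subsection{Main result}

\begin{theorem}
\label{thm}
\begin{enumerate}[\upshape (i)]
\item
Without any assumption on $\Xc$ or $\Uc$, the following are equivalent:
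\begin{itemize}
\item the ESP;
\item the FMP;
\item the state-uniform s-IFP, together with the existence of a state all of whose trajectories are precompact.
\end{itemize}
They imply that $\Rc$ has compact closure and, if $\Uc$ is compact, that the uniform IFP holds.

\item
Suppose $\Uc$ is compact, $\Xc$ is locally compact, and every trajectory is precompact.
Then, the ESP is equivalent to the FMP, to each of the four uniform properties, to the state-uniform s-SFP, and to the state-uniform s-IFP.
Moreover, the following implications hold.
\begin{center}
\begin{tikzcd}[row sep=1.7em, column sep=2.5em]
\text{ESP} \arrow{r} \arrow{dd} & \text{state-unif.\ SFP} \arrow{r} \arrow{d} & \text{SFP} \arrow{d} \\
& \text{state-unif.\ IFP} \arrow{r} \arrow[red]{d} & \text{IFP} \arrow[red]{d} \\
\text{s-SFP} \arrow{dr} & \text{strong mean SFP} \arrow{r} & \text{mean SFP} \\
& \text{s-IFP} \arrow[red]{ur} &
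\end{tikzcd}
\end{center}

\item
The diagram is complete.
Let $S$ be any subset of its nine properties that is closed under following arrows.
Then, there is a continuous state map with $\Xc=[0,1]^2$ and $\Uc=[0,1]$ that has all properties in $S$ and none of the other ones.
\end{enumerate}
\end{theorem}

For compact $\Xc$, the equivalences in (i) and (ii) are those of \cite{OR}.
The three red arrows and part (iii) are new even in that case.
There are 29 sets $S$ as in (iii), and they reduce to 19 if the two mean properties are ignored.
In particular, all six weaker properties of \cite{OR} together do not imply the ESP.

\begin{remark}
The conditions on states in Theorem~\ref{thm} cannot be omitted.
Let $\Xc=\N_0$, $\Uc=\{0,1\}$, $f(x,1)=1$, $f(0,0)=0$, and $f(x,0)=x+1$ for $x\geq1$.
If arbitrary sequences were admitted as solutions, then every input would have exactly one solution, but this solution would be discontinuous at the zero input.
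With $\Uc=\{0\}$, the same map has the ESP but not the SFP, so (ii) needs precompact trajectories.
Finally, let $\Xc=\{\frac ik e_k\colon k\in\N,\ 0\leq i\leq k\}\subseteq\ell^2$, and let $f$ send $\frac ik e_k$ to $\frac{i+1}k e_k$ for $0<i<k$ and all other states to $0$.
This map is continuous and has the ESP, and each trajectory has finite range.
Yet, forgetting is not uniform on the compact set $\{0\}\cup\{e_k/k\colon k\in\N\}$, so (ii) needs local compactness.
\end{remark}

\subsection{Technical details}

We begin with part (i).
The idea is that a single input can contain all the finite pieces of countably many others.

\begin{lemma}
\label{lem_univ}
Let $\Uc_0\subseteq\Uc$ be countable, and choose $\vv\in\US$ in which every finite word over $\Uc_0$ occurs both at negative and at positive times.
Suppose a compact set $K$ contains a solution for $\tau(\vv)$ or a trajectory driven by $\vv$.
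Then, every $\uu\in\Uc_0^{\Z_-}$ has a solution with entries in $K$.
\end{lemma}

\begin{proof}
The sets $F_n=\{\xx\in K^{\Z_-}\colon x_t=f(x_{t-1},u_t)\text{ for }-n<t\leq0\}$ are compact and nested.
They are non-empty because the word $u_{-n+1}\cdots u_0$ occurs in both halves of $\vv$.
Any point in their intersection is a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(i)]
Assume the ESP.
Given a sequence in $\Rc$, pick for each term an input whose solution ends in it, and let $\Uc_0$ collect the entries of all these inputs.
With $\vv$ as in Lemma~\ref{lem_univ}, the solution for $\tau(\vv)$ lies in a compact set $K$.
By the lemma and by uniqueness of solutions, the given sequence lies in $K$.
Since $\Xc$ is a metric space, it follows that $\overline\Rc$ is compact.

The solution map takes values in the compact space $\overline\Rc^{\,\Z_-}$ and has a closed graph, so it is continuous.
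This is the FMP.
Section~\ref{sec_attr}, applied to the restriction of $f$ to $\overline\Rc$, gives the state-uniform s-IFP and, for compact $\Uc$, the uniform IFP.
All trajectories of a reachable state stay in $\overline\Rc$.

The FMP includes the ESP by definition.
Lastly, assume the third condition.
Lemma~\ref{lem_univ} provides a solution for every input.
Uniqueness follows as in \cite{OR}: if $\xx$ and $\xx'$ are solutions for $\tau(\uu)$, then $d(x_t,x'_t)\leq\diam\psi_n(\Rc,T^n\sigma^t\uu)\to0$ for each $t\in\Z_-$.
\end{proof}

For part (ii), we follow two states at once.
On $\Xc\times\Xc\times\US$, define
\[
\Phi(x,x',\uu)=(f(x,u_1),f(x',u_1),\sigma\uu),\qquad D(x,x',\uu)=d(x,x').
\]
All measures below are Radon probability measures.
We use the Krylov--Bogolyubov argument in the following form.
For a continuous self-map of a compact Hausdorff space, the empirical measures of orbit segments whose lengths tend to infinity have a weak$^*$ accumulation point, and every such point is an invariant measure.

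The next lemma is the key step.
Its pullback case needs care, because the s-IFP concerns fixed initial states, whereas under an invariant measure the states may depend on future inputs.

\begin{lemma}
\label{lem_rec}
If the IFP or the s-IFP holds, then $\int D\,\mathrm d\nu=0$ for every $\Phi$-invariant measure $\nu$ with compact support.
\end{lemma}

\begin{proof}
The support $Z$ of $\nu$ satisfies $\Phi(Z)=Z$.
Each point of $Z$ thus has a backward orbit in $Z$, so its two states are reachable.
Under the IFP, $D\circ\Phi^n\to0$ on $Z$, and the claim follows from invariance and bounded convergence.

Now assume the s-IFP, and suppose that $O=\{z\in Z\colon D(z)>\epsilon\}$ is non-empty for some $\epsilon>0$.
For $p=(x,x',\uu)$ and $q=(y,y',\vv)$ in $Z$, combine the states of $p$ with the input of $q$ by setting
\[
D_n(p,q)=d(\psi_n(x,T^n\vv),\psi_n(x',T^n\vv)).
\]
This function is continuous, and $D_n(p,\Phi^np)=D(\Phi^np)$.
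Starting from $P_0=Q_0=O$ and $n_0=0$, we construct open subsets $P_k,Q_k$ of $Z$ and integers $n_k>n_{k-1}$ such that, for $k\geq1$,
\[
\overline{P_k}\subseteq P_{k-1},\qquad \overline{Q_k}\subseteq Q_{k-1},\qquad
D_{n_k}>\epsilon\text{ on }P_k\times Q_k,\qquad P_k\cap\Phi^{-n_k}(Q_k)\neq\emptyset.
\]
Suppose step $k\geq0$ is complete.
The set $W=P_k\cap\Phi^{-n_k}(Q_k)$ is non-empty and open in $Z$, so $\nu(W)>0$.
By Poincar\'e recurrence, there are $p\in W$ and $m\geq1$ with $\Phi^mp\in W$.
Put $n_{k+1}=n_k+m$ and $q=\Phi^{n_{k+1}}p$.
Then, $q\in Q_k\subseteq O$, and hence $D_{n_{k+1}}(p,q)=D(q)>\epsilon$.
Sufficiently small neighborhoods $P_{k+1}$ of $p$ and $Q_{k+1}$ of $q$ have the required properties.

By compactness, there are $p\in\bigcap_kP_k$ and $q\in\bigcap_kQ_k$.
They satisfy $D_{n_k}(p,q)>\epsilon$ for all $k\geq1$.
Since the states of $p$ are reachable, this contradicts the s-IFP.
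\end{proof}

Next, we pass from individual bounds to a common one.
The last step of the proof is a classical hitting time argument from the theory of dissipative and input-to-state stable systems \cite{Hale,SW}.

\begin{lemma}
\label{lem_bound}
Assume the hypotheses of Theorem~\ref{thm}(ii) and either the IFP or the s-IFP.
Then, every compact $C\subseteq\Xc$ is contained in a compact invariant set $L$ with $\Rc\subseteq L$.
\end{lemma}

\begin{proof}
We first find a non-empty compact invariant set.
Let $Y(x)$ be the closure of the union of all trajectories of $x$, which is invariant.
Fix $x_*\in\Xc$.
As the closure of a $\sigma$-compact set in a locally compact metric space, $Y(x_*)$ is separable and locally compact.
Hence, it has compact subsets $K_1\subseteq K_2\subseteq\cdots$ such that each of its compact subsets lies in some $K_m$.
If $Y(x)$ were non-compact for every $x\in Y(x_*)$, then we could steer $x_*$ to a point outside $K_1$, from there to a point outside $K_2$, and so on.
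The resulting trajectory would not be precompact.
Thus, $K=Y(x)$ is compact for some $x$.

Let $O$ be an open set with compact closure that contains $K\cup C$.
For any $x\in\Xc$, $x'\in K$, and $\uu\in\US$, the $\Phi$-orbit of $(x,x',\uu)$ has compact closure.
Lemma~\ref{lem_rec}, applied to an accumulation point of its empirical measures, gives $\inf_{n\geq1}d(\psi_n(x,\uu),\psi_n(x',\uu))=0$.
So every trajectory visits $O$ at some time $n\geq1$.

If $B\subseteq\Xc$ is compact, then so is $B\times\US$, and it is covered by the open sets $\psi_n^{-1}(O)$, $n\geq1$.
Therefore, all trajectories from $B$ visit $O$ at a time in $\{1,\dots,N(B)\}$ for some $N(B)\in\N$.
It follows that the compact set
\[
L=\bigcup_{n=0}^{N(\overline O)}\psi_n(\overline O\times\US)
\]
is invariant.
If a solution $\xx$ has its entries in a compact set $B$, then it visits $O$ between the times $-N(B)$ and $0$, so $x_0\in L$.
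\end{proof}

The following criterion is a variant of known results.
Its proof is that of the semi-uniform ergodic theorem \cite{SS}, and analogous descriptions of Banach proximal and diam-mean proximal factor maps are given in \cite{Hauser1,Hauser2}.

\begin{lemma}
\label{lem_mean}
Suppose $\Xc$ and $\Uc$ are compact.
\begin{enumerate}[\upshape (i)]
\item The mean SFP holds if and only if $\int D\,\mathrm d\nu=0$ for all $\Phi$-invariant measures $\nu$.
\item The strong mean SFP holds if and only if $\int\Delta\,\mathrm d\mu=0$ for all $\sigma$-invariant measures $\mu$ on $\US$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two properties state that $\frac1N\sum_{n=1}^ND\circ\Phi^n$ and $\frac1N\sum_{n=1}^N\Delta_n\circ\sigma^n$, respectively, tend to zero uniformly.
Integrating and using $\Delta\leq\Delta_n$ proves necessity.
Conversely, suppose the averages are at least $\epsilon>0$ along orbit segments whose lengths tend to infinity, and take an accumulation point of the empirical measures.
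In (i), this is an invariant $\nu$ with $\int D\,\mathrm d\nu\geq\epsilon$.
In (ii), since $\Delta_n\leq\Delta_m$ for $n\geq m$, it is an invariant $\mu$ with $\int\Delta_m\,\mathrm d\mu\geq\epsilon$ for every $m$.
Bounded convergence gives $\int\Delta\,\mathrm d\mu\geq\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(ii)]
The strong mean SFP clearly implies the mean SFP.
In every other claimed implication, the premise implies the IFP or the s-IFP, by definition or by part (i).
Then Lemma~\ref{lem_bound} applies, and each of our properties holds for $f$ if and only if it holds for the restrictions of $f$ to all the sets $L$ in that lemma.
We may therefore assume that $\Xc$ is compact.

By Section~\ref{sec_attr}, the ESP implies the uniform s-SFP and with it all properties in Definition~\ref{def_FP}.
Each of the six forgetting properties in the list of equivalences implies the state-uniform s-IFP, and so the ESP and the FMP by part (i).
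This proves the equivalences and the black arrows.
Lemmas~\ref{lem_rec} and~\ref{lem_mean}(i) show that the IFP and the s-IFP each imply the mean SFP.
Finally, $A(\sigma^n\uu)\subseteq\psi_n(\Rc,\uu)$, so the state-uniform IFP gives $\Delta\circ\sigma^n\to0$ pointwise.
Thus, $\int\Delta\,\mathrm d\mu=0$ for all invariant $\mu$, and Lemma~\ref{lem_mean}(ii) yields the strong mean SFP.
\end{proof}

\subsection{Systems from graphs}
\label{sec_graphs}

It remains to prove part (iii).
By a \textbf{graph}, we mean a countable directed graph in which every vertex has finitely many incoming edges, equipped with the following data.
Each edge $e$ has a label $\ell(e)$, and edges leaving the same vertex have different labels.
Each edge also has a continuous \textbf{gain} $g_e\colon[0,1]\to[0,1]$ with $g_e(s)\leq s$, which is the identity unless stated otherwise.

Identify the vertices with distinct points of the form $(1/i,1/i^2)$, $i\in\N$, in $\Xc=[0,1]^2$.
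These points lie in pairwise disjoint open cones with apex $0$.
Hence, there are continuous functions $\alpha_v\colon\Xc\to[0,1]$ with $\alpha_v(sv)=s$ for $s\in[0,1]$ such that the sets $\{\alpha_v>0\}$ are pairwise disjoint.
Likewise, identify the labels with distinct points of the form $1/i$ in $\Uc=[0,1]$.
Choose continuous $\beta_a\colon\Uc\to[0,1]$ with $\beta_a(a)=1$ and $\beta_a(0)=0$ such that the sets $\{\beta_a>0\}$ are pairwise disjoint.
Define
\begin{equation}
\label{eq_graph}
f(x,u)=\sum_{e\colon v\to w}\beta_{\ell(e)}(u)\,g_e(\alpha_v(x))\,w .
\end{equation}
At each point, at most one term is non-zero.
For any $\epsilon>0$, only finitely many edges end at a vertex of norm greater than $\epsilon$.
So the series converges uniformly, and $f$ is a continuous map into $\Xc$.

We say that $x$ sits at $v$ with amplitude $\alpha_v(x)$ if this number is positive, and that $u$ has label $a$ if $\beta_a(u)>0$.
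As long as a state is not sent to $0$, it follows the path that the labels of the inputs spell out, and its amplitude does not increase.
We call the paths followed in this way \textbf{live}.
The state $0$ is fixed by all inputs and is reachable.
Thus, all forgetting properties can be tested with $x'=0$, and the ESP means $\Rc=\{0\}$.
A solution with $x_0\neq0$ follows a left-infinite live path.

\begin{lemma}
\label{lem_graph}
The system \eqref{eq_graph} has
\begin{enumerate}[\upshape (a)]
\item the SFP if the graph has no directed cycle;
\item the state-uniform SFP if there is no directed cycle and each label is used by finitely many edges;
\item the s-SFP if there is no directed cycle and each vertex has at most one outgoing edge;
\item the strong mean SFP if, on each left-infinite live path, some label occurs a finite, non-zero number of times.
\end{enumerate}
\end{lemma}

\begin{proof}
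In the absence of cycles, the vertices along a right-infinite path are distinct and therefore tend to $0$.
In (a), the pair $(x,\uu)$ determines a single path, finite or infinite.
In (b), the label of $u_1$ leaves finitely many possible first edges, so $\uu$ determines finitely many paths for all initial states together.
In (c), the state $x$ determines a single path for all inputs together.
In (d), if $\Delta(\uu)>0$, then $\{t\leq0\colon\beta_a(u_t)>0\}$ is finite and non-empty for one of the countably many labels $a$.
By Poincar\'e recurrence, such inputs form a null set for every invariant measure, and Lemma~\ref{lem_mean}(ii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(iii)]
We construct nine graphs with the following behavior.
\begin{center}
\begin{tabular}{cll}
\hline
graph & fails & holds\\
\hline
$\Gamma_1$ & ESP & state-unif.\ SFP, s-SFP\\
$\Gamma_2$ & s-SFP & state-unif.\ SFP, s-IFP\\
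$\Gamma_3$ & s-IFP & state-unif.\ SFP\\
$\Gamma_4$ & state-unif.\ SFP & SFP, state-unif.\ IFP, s-SFP\\
$\Gamma_5$ & state-unif.\ IFP & SFP, strong mean SFP, s-SFP\\
$\Gamma_6$ & SFP & state-unif.\ IFP, s-SFP\\
$\Gamma_7$ & IFP & strong mean SFP, s-SFP\\
$\Gamma_8$ & strong mean SFP & SFP, s-SFP\\
$\Gamma_9$ & mean SFP & \\
\hline
\end{tabular}
\end{center}
By part (ii), the table shows that the graph listed as failing a property $P$ has every property from which no chain of arrows leads to $P$.

This suffices.
Indeed, for a finite union of graphs with disjoint vertex and label sets, the maps $\psi_n$, $n\geq1$, are the sums of those of the components.
At most one summand is non-zero, and it is determined by the initial state.
The reachable set is the union of those of the components.
Hence, the union has one of the nine properties if and only if every component has it.
Given $S$, take the union of the graphs listed as failing a property outside $S$.
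If there is none, take $f=0$.

We now verify the table; the letters (a)--(d) refer to Lemma~\ref{lem_graph}.
The \textbf{spine} has vertices $v_0,v_1,\dots$ and edges $v_j\to v_{j-1}$ with distinct labels $a_j$, $j\geq1$.
The word $W_k=a_ka_{k-1}\cdots a_1$ leads from $v_k$ to $v_0$.
To \textbf{attach a tail} to a vertex is to add a left-infinite path that ends there and has new vertices and new, distinct labels.
This makes the vertex reachable.

\smallskip\noindent
\emph{The graph $\Gamma_1$} is the spine.
The sequence $(v_{-t})_{t\leq0}$ is a non-zero solution, and (b) and (c) apply.
The arguments for (b) and (c) also prove the following, which we use for $\Gamma_2$, $\Gamma_4$, and $\Gamma_6$.
\begin{quote}
$(*)$ If all left-infinite live paths use only edges of the spine, then the state-uniform IFP and the s-IFP hold.
\end{quote}
Indeed, a trajectory of a reachable state extends a solution, so it can only move along the spine.

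\smallskip\noindent
\emph{The graph $\Gamma_2$} is the spine with an extra vertex $z$ and edges $z\to v_{j-1}$ labelled $a_j$, $j\geq1$.
For the past input $\cdots a_3a_2a_1$, we have $\psi_n(z,T^n\uu)=v_0$ for all $n\geq1$, so the s-SFP fails.
Both (b) and $(*)$ apply.

\smallskip\noindent
\emph{The graph $\Gamma_3$} is $\Gamma_2$ with a tail attached to $z$.
Now the s-IFP fails, and (b) still applies.

\smallskip\noindent
\emph{The graph $\Gamma_4$} is the spine together with, for each $k\geq2$, a finite path through new vertices that starts at a vertex $z_k$, spells $W_1\cdots W_{k-1}$, and ends at $v_k$.
The input $W_1W_2W_3\cdots$ moves $z_k$ to $v_0$ in $k(k+1)/2$ steps, so the state-uniform SFP fails.
Here, (a), (c), and $(*)$ apply.

\smallskip\noindent
\emph{The graph $\Gamma_5$} is $\Gamma_4$ with a tail attached to each $z_k$.
Now the state-uniform IFP fails, and (a) and (c) still apply.
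So does (d), since a left-infinite path either stays in the spine or comes from a tail.

\smallskip\noindent
\emph{The graph $\Gamma_6$} uses gains.
Let $s_j=\frac12+\frac1{2j}$, and give the spine edge labelled $a_j$ the gain $\min\{s,s_j\}$.
For each $k\geq1$, add a return edge $v_0\to v_{k+1}$ with a new label $c_k$.
Its gain is $0$ on $[0,s_{k+1}]$, equals $s_{k+1}$ on $[s_k,1]$, and is affine in between.
The input $c_1W_2c_2W_3\cdots$ moves $v_0$ through the states $s_2v_0,s_3v_0,\dots$, so the SFP fails.

On a live path, the amplitude exceeds $s_{k+1}$ just before the edge $c_k$ and is at most $s_{k+1}$ afterwards.
So the indices of the return edges on a live path strictly increase.
In particular, a left-infinite live path has finitely many return edges and thus comes from the far end of the spine.
Its amplitude is then at most $\inf_js_j=\frac12$, so it has no return edge at all, and $(*)$ applies.
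For the s-SFP, fix $x$ and $\uu$, and let $c_k$ be the most recent return label in $\tau(\uu)$, with $k=0$ if there is none.
A live path spelled by $u_{-n+1},\dots,u_0$ can use only the return edges $c_1,\dots,c_k$, each at most once.
If it starts at the vertex at which $x$ sits, then its length is bounded in terms of $x$ and $k$.
Hence, $\psi_n(x,T^n\uu)=0$ for all large $n$.

\smallskip\noindent
\emph{The graph $\Gamma_7$} is $\Gamma_6$ with a tail attached to $v_0$.
Now the IFP fails, and the proof of the s-SFP is unchanged.
A left-infinite live path either comes from the tail or, as before, stays in the spine, so (d) applies.

\smallskip\noindent
\emph{The graph $\Gamma_8$} is the spine with all labels replaced by a single label $a$.
Under the constant input $a$, every set $\psi_n(\Xc,\uu)$ contains $0$ and $v_0$, so the strong mean SFP fails.
Both (a) and (c) apply.

\smallskip\noindent
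\emph{The graph $\Gamma_9$} is one vertex with a loop.
A constant input fixes both this vertex and $0$, so the mean SFP fails.
\end{proof}

\subsection{The significance of forgetting in the mean}

Readouts are trained by minimizing a time average of a loss.
Suppose $\Xc$ and $\Uc$ are compact, and let $c\colon\Xc\times\US\to\R$ be a continuous loss.
For every $\epsilon>0$, compactness gives an $M$ with $|c(x,\uu)-c(x',\uu)|\leq\epsilon+M\,d(x,x')$.
Under the mean SFP, the influence of the initial state $x$ on the empirical risk $\frac1N\sum_{n=1}^Nc(\psi_n(x,\uu),\sigma^n\uu)$ therefore vanishes uniformly in the input.
By Theorem~\ref{thm}, any one of the fourteen properties in \cite{OR} is enough for this.

There is also a consequence for random inputs.
Let $\mu$ be a $\sigma$-invariant measure on $\US$.
A \textbf{stationary solution} for $\mu$ is a measure on $\Xc\times\US$ with second marginal $\mu$ that is invariant under $(x,\uu)\mapsto(f(x,u_1),\sigma\uu)$.
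Echo states for random inputs are studied in \cite{MJ,OR2}.
The next result derives them from pointwise forgetting, through Theorem~\ref{thm}, by the usual relative product argument.

\begin{proposition}
Suppose $\Xc$ and $\Uc$ are compact metric spaces, and let $\mu$ be $\sigma$-invariant.
Under the mean SFP, $\mu$ has exactly one stationary solution, and its state is almost surely a measurable function of the past input $\tau(\uu)$.
Under the strong mean SFP, $\tau(\uu)$ has exactly one solution for $\mu$-almost every $\uu$.
\end{proposition}

\begin{proof}
A stationary solution is obtained by averaging the images of $\delta_x\otimes\mu$ and passing to a limit.
Let $\lambda$ and $\lambda'$ be two, with disintegrations $\lambda_{\uu}$ and $\lambda'_{\uu}$ over $\mu$.
Since $\sigma$ is invertible, $f(\cdot,u_1)$ maps $\lambda_{\uu}$ to $\lambda_{\sigma\uu}$ almost surely, and likewise for $\lambda'$.
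So the measure with marginal $\mu$ and fibers $\lambda_{\uu}\otimes\lambda'_{\uu}$ is $\Phi$-invariant.
By Lemma~\ref{lem_mean}(i), it is carried by $\{x=x'\}$.
This forces $\lambda_{\uu}=\lambda'_{\uu}=\delta_{H(\uu)}$ for a measurable map $H$.
For fixed $x$, invariance gives
\[
\int d(\psi_n(x,T^n\uu),H(\uu))\,\mathrm d\mu=\int d(\psi_n(x,\uu),\psi_n(H(\uu),\uu))\,\mathrm d\mu ,
\]
and the Ces\`aro averages of the right-hand side tend to zero.
Thus, a subsequence of the functions $\psi_n(x,T^n\uu)$, which depend only on $\tau(\uu)$, converges to $H$ almost surely.
The last claim follows from Lemma~\ref{lem_mean}(ii), which gives $\Delta(T^n\uu)=0$ for all $n\geq0$ almost surely.
\end{proof}

\section{Revisiting earlier notions}
\label{sec_notions}

\subsection{State contraction \`a la Jaeger}

The state-uniform SFP is the property that Jaeger called state contracting \cite{Jaeger,OR}.
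It was first claimed to be equivalent to the ESP.
An erratum to \cite{Jaeger}, credited to Strauss, states that it is too weak and replaces it by the uniform SFP.
The graph $\Gamma_1$ exhibits the gap, but one may wonder whether it occurs in the networks for which these notions were introduced.
It does; we are not aware of an earlier example of this kind.

\begin{proposition}
There is an echo state network $f(x,u)=\tanh(Wx+wu+\zeta)$ with $\Xc=[-1,1]^5$ and $\Uc=[0,\frac1{100}]$ that has the state-uniform SFP but not the ESP.
\end{proposition}

\begin{proof}
Let $\theta=\artanh\frac12$.
For a state $x=(x^1,\dots,x^5)$ and an input $u$, put
\[
b=x^1+2x^2-x^3,\qquad y=\tfrac23(x^4-x^5),\qquad \alpha=\theta+4b-u,
\]
and define $f(x,u)=\tanh(b,\,u,\,2u,\,\alpha+y,\,\alpha-y)$, componentwise.
The next state is a Lipschitz function of $(b,y,u)$, and the next values of $b$ and $y$ are
\[
b^+=\tanh b+h(u),\qquad
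y^+=G(y,\alpha)=\frac{\cosh^2\theta}{\cosh^2\alpha}\cdot\frac{\tanh y}{1-\tanh^2\alpha\,\tanh^2y}.
\]
Here, $h(u)=2\tanh u-\tanh2u=2\tanh^3u/(1+\tanh^2u)$, so $u^3\leq h(u)\leq2u^3$ on $\Uc$.

\smallskip\noindent
\emph{The state-uniform SFP holds.}
Fix $\uu$, and write $b_n,y_n$ for the values along the trajectory of $x$.
Since $|\tanh b-\tanh b'|\leq2\tanh(|b-b'|/2)$, the dependence of $b_n$ on $x$ vanishes uniformly.
It remains to show that $\sup_x|y_n|\to0$.

The number $B=\limsup_n\sup_x|b_n|$ satisfies
\[
B-\tanh B\leq\limsup_nh(u_n)\leq2\cdot10^{-6}<\tfrac1{50}-\tanh\tfrac1{50}.
\]
Hence, $B<\frac1{50}$, and $B=0$ if $u_n\to0$.
From some time $N$ on, for all initial states, we thus have $|\alpha-\theta|\leq0.09$ and so $\tanh^2\alpha\leq\frac13$.
Convexity of $\log\cosh$ gives $\cosh^2\theta/\cosh^2\alpha\leq e^{\theta-\alpha}$.
Therefore,
\begin{equation}
\label{eq_y}
|y_{n+1}|\leq e^{u_{n+1}-4b_n}\,q(|y_n|)\quad\text{for }n\geq N,
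\qquad\text{where}\quad q(r)=\frac{\tanh r}{1-\frac13\tanh^2r}.
\end{equation}
The function $q$ is continuous and increasing.
Comparing the power series of $t/(1-t^2/3)$ and $\artanh t$ shows that $q(r)<r$ for $r>0$.
If $u_n\to0$, then $Y=\limsup_n\sup_x|y_n|$ satisfies $Y\leq q(Y)$, so $Y=0$.

Suppose now that $u_n\not\to0$, so that $\sum u_n^3=\sum u_n=\infty$.
The value $b^+$ is increasing in $b$, at least $b+u^3$ if $b\leq0$, and positive if $b>0$.
By comparison with the initial value $b=-4$, there are $m\geq N$ and $\kappa>0$ such that $b_m\geq\kappa$ for all initial states.
We claim that
\begin{equation}
\label{eq_b}
u-3b\leq\frac1b-\frac1{b^+}\qquad\text{for }b>0.
\end{equation}
If $u\leq2b$, then the right-hand side is at least $1/b-\coth b\geq-b/3\geq u-3b$.
If $u>2b$, then $b^+\geq b-b^3/3+u^3\geq b+u^3/2$, so the right-hand side is at least $u^3/(2b^2+bu^3)\geq u$.
This proves \eqref{eq_b}.
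Write $u-4b=\frac43(u-3b)-\frac13u$, iterate \eqref{eq_y}, and sum the telescoping bound \eqref{eq_b} to obtain
\[
\sup_x|y_n|\leq\frac43\exp\Big(\frac4{3\kappa}-\frac13\sum_{k=m+1}^nu_k\Big)\longrightarrow0.
\]

\smallskip\noindent
\emph{The ESP fails.}
For the input $u=6b$, we have $\alpha=\theta-2b$ and, as $b\downarrow0$,
\[
b^+=g(b):=\tanh b+h(6b)=b+(432-\tfrac13)b^3+O(b^5),\qquad G(b,\theta-2b)=b+2b^2+O(b^3).
\]
Choose $\rho\in(0,\frac1{600}]$ such that $b<g(b)\leq G(b,\theta-2b)$ on $(0,\rho]$.
The intermediate value theorem gives $b_t\in(0,\rho]$, $t\in\Z_-$, with $b_0=\rho$ and $g(b_{t-1})=b_t$.
Take $\uu\in\US$ with $u_t=6b_{t-1}$ for $t\leq0$.
At time $-n$, start from two states with $(b,y)=(b_{-n},0)$ and $(b,y)=(b_{-n},b_{-n})$.
The first keeps $y=0$.
The second keeps $y_t\geq b_t$, because $G$ is increasing in $y$.
At time zero, their $y$-values differ by at least $\rho$, whatever $n$ is.
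Hence, $\Delta(\uu)>0$.
\end{proof}

\subsection{Fading memory \`a la Boyd and Chua}

In discrete time, the fading memory of \cite{BoydChua} is continuity on a set of uniformly bounded inputs with respect to a norm $\sup_{t\leq0}w_t\|u_t\|$, where $w_t>0$ and $w_t\to0$ as $t\to-\infty$.
On such sets, each of these norms induces the product topology.
Applying Theorem~\ref{thm}(i) with $\Uc$ a closed ball gives the following.

\begin{corollary}
\label{cor_BC}
Let $f\colon\R^k\times\R^m\to\R^k$ be continuous, and suppose that every bounded left-infinite input has exactly one bounded solution.
Then, for each $r>0$, the solutions for the inputs bounded by $r$ have a common bound, and on these inputs the system has fading memory for every weighting sequence.
\end{corollary}

A common bound of this kind is a hypothesis in \cite[Proposition 3.1]{AOR}, and it appears as the uniformly bounded steady-state property in the theory of convergent systems \cite{PWN}.
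Those works concern continuous time, which we do not treat.
Corollary~\ref{cor_BC} shows that the bound is automatic in discrete time when all inputs in a ball are admitted.
The restriction to a ball is needed: on the space of all bounded inputs, a stable linear system can be discontinuous in the product topology \cite{OR2}.

\subsection{Incremental stability}

The examples in Section~\ref{sec_graphs} that forget in the mean all do so unstably: states that have come close can separate again.
This is the only obstruction to the ESP.
Call the system \textbf{incrementally stable on $\Rc$} if, for every $\epsilon>0$, there is an $\eta>0$ such that $d(\psi_n(x,\uu),\psi_n(x',\uu))<\epsilon$ for all $n\geq0$, all $\uu\in\US$, and all $x,x'\in\Rc$ with $d(x,x')<\eta$.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm}(ii), the ESP holds if and only if the system has the mean SFP and is incrementally stable on $\Rc$.
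In particular, all properties in the theorem are equivalent if the maps $f(\cdot,u)$ are non-expansive.
\end{corollary}

\begin{proof}
Under the ESP, the uniform IFP gives the stability estimate for all large $n$, and continuity of $\psi_n$ on the compact set $\overline\Rc\times\US$ gives it for the remaining $n$.
Conversely, solutions exist by Lemma~\ref{lem_univ}.
Let $\xx,\xx'$ be two solutions for one input, and fix $t\in\Z_-$ and $\epsilon>0$.
Both lie in one compact set.
The mean SFP, applied from time $t-N$ with $N$ large, gives an $s\leq t$ with $d(x_s,x'_s)<\eta$.
Hence, $d(x_t,x'_t)<\epsilon$.
\end{proof}

\subsection{Restricted inputs \`a la Ortega and Rossmannek}
\label{sec_restricted}

The framework of \cite{OR} also allows proper subsets $\US^-\subseteq\Uc^{\Z_-}$, provided that membership is unaffected by deleting or appending a last entry.
One can then take $\US=\tau^{-1}(\US^-)$.
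If only $\XS^-$ is assumed compact, the main theorem of \cite{OR} states that the ESP, the FMP, the state-uniform s-SFP, and the state-uniform s-IFP are equivalent.
We close by showing that nothing can be added to this part of their theorem either.

\begin{proposition}
Consider the ESP, the FMP, and the twelve properties in Definition~\ref{def_FP}.
Let $S$ be a set of these properties that is closed under the four-way equivalence above and under the implications that hold by definition.
Then, some system in the framework of \cite{OR} with compact $\XS^-$ has exactly the properties in $S$.
\end{proposition}

\begin{proof}
Up to equivalence, there are nine properties: the ESP, the s-SFP, the s-IFP, and the pointwise, state-uniform, and uniform versions of the SFP and IFP.
A product of systems on compact state spaces, each with its own input, has one of them if and only if all factors do.
It therefore suffices to find, for each property $P$, a system that fails $P$ and has all properties from which $P$ does not follow by the stated rules.
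For the ESP, the s-SFP, and the s-IFP, take $\Gamma_1$, $\Gamma_2$, and $\Gamma_3$.

Next, take $\Gamma_1$, $\Gamma_4$, and $\Gamma_6$, and let $\US^-$ consist of the sequences with only finitely many non-zero entries.
Since $f(\cdot,0)=0$, we now have $\Rc=\{0\}$, so the ESP and the uniform IFP hold.
Future inputs remain arbitrary, so the three versions of the SFP are unaffected.
These systems serve for the uniform SFP, the state-uniform SFP, and the SFP, respectively.

Finally, enlarge the input space of these three systems to the disjoint union $[0,1]\sqcup\Xc$, and set $f(x,u)=u$ for $u\in\Xc$.
We still require past inputs to equal $0\in[0,1]$ at all but finitely many times, so the ESP persists.
The new inputs merge all trajectories, so the three versions of the SFP are again unaffected.
But now $\Rc=\Xc$, and each version of the IFP coincides with the corresponding version of the SFP.
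These systems serve for the uniform IFP, the state-uniform IFP, and the IFP.
\end{proof}

\section{Conclusion}

We have determined all logical relations among echo states, fading memory, and the forgetting properties of \cite{OR} under each of the two compactness hypotheses used there.
When all input sequences are admitted, compactness of the state space can be replaced by conditions on individual solutions and trajectories.
The weaker forgetting properties are distinct from one another and from the ESP, and a gap is already present in small $\tanh$ networks.
Nevertheless, on compact spaces, each of them makes long time averages independent of the initial state, uniformly over all inputs.
Which of the 29 combinations occur among $\tanh$ networks remains open.

\begin{thebibliography}{99}

\bibitem{AOR}
A.~\'Alvarez-L\'opez, J.-P.~Ortega, and F.~Rossmannek.
Echo states, synchronization, and universality for continuous-time recurrent neural networks.
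arXiv:2612.30242 (2026).

\bibitem{BoydChua}
S.~Boyd and L.~Chua.
Fading memory and the problem of approximating nonlinear operators with Volterra series.
\emph{IEEE Trans. Circuits Syst.} 32 (1985), 1150--1161.

\bibitem{GO}
L.~Grigoryeva and J.-P.~Ortega.
Differentiable reservoir computing.
\emph{J. Mach. Learn. Res.} 20, 179 (2019), 1--62.

\bibitem{Hale}
J.~K.~Hale.
\emph{Asymptotic Behavior of Dissipative Systems}.
American Mathematical Society, 1988.

\bibitem{Hauser1}
T.~Hauser.
Mean equicontinuous factor maps.
arXiv:2411.15549 (2024).

\bibitem{Hauser2}
T.~Hauser.
Mean diameter, regularity and diam-mean equicontinuity.
arXiv:2510.22484 (2025).

\bibitem{Jaeger}
H.~Jaeger.
The ``echo state'' approach to analysing and training recurrent neural networks -- with an Erratum note.
GMD Report 148 (2001), corrected version, 2010.

\bibitem{KR}
P.~E.~Kloeden and M.~Rasmussen.
\emph{Nonautonomous Dynamical Systems}.
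American Mathematical Society, 2011.

\bibitem{Man20}
G.~Manjunath.
Stability and memory-loss go hand-in-hand: three results in dynamics and computation.
\emph{Proc. R. Soc. A} 476 (2020), 20200563.

\bibitem{Man22}
G.~Manjunath.
Embedding information onto a dynamical system.
\emph{Nonlinearity} 35 (2022), 1131.

\bibitem{MJ}
G.~Manjunath and H.~Jaeger.
Echo state property linked to an input: exploring a fundamental characteristic of recurrent neural networks.
\emph{Neural Comput.} 25 (2013), 671--696.

\bibitem{OR}
J.-P.~Ortega and F.~Rossmannek.
Echoes of the past: a unified perspective on fading memory and echo states.
arXiv:2508.19145 (2025).

\bibitem{OR2}
J.-P.~Ortega and F.~Rossmannek.
Stochastic dynamics learning with state-space systems.
arXiv:2508.07876 (2025).

\bibitem{PWN}
A.~Pavlov, N.~van de Wouw, and H.~Nijmeijer.
\emph{Uniform Output Regulation of Nonlinear Systems: A Convergent Dynamics Approach}.
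Birkh\"auser, 2006.

\bibitem{SW}
E.~D.~Sontag and Y.~Wang.
New characterizations of input-to-state stability.
\emph{IEEE Trans. Automat. Control} 41 (1996), 1283--1294.

\bibitem{SS}
R.~Sturman and J.~Stark.
Semi-uniform ergodic theorems and applications to forced systems.
\emph{Nonlinearity} 13 (2000), 113--143.

\end{thebibliography}
\end{document}
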